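# EXACT *P*-VALUES AND FINITE ACCURACY

Claude

*Autonomous unpublished manuscript*

Exact *P*-values for composite models are derived from sufficiency or invariance, on the assumption that a continuous response is seen without rounding. We prove that, in normal, multivariate normal, gamma, inverse Gaussian and beta regression models with unknown dispersion, rounding to any grid makes the cell counts complete. The only exact tests of such a model are then permutation tests. In particular, an exact check of normality has no power against any i.i.d. alternative, and Student's interval has no exact counterpart, however fine the grid. We also determine which analytic location-scale families admit exact checks on every grid.

**1. Introduction.** A *P*-value for a composite model is easiest to interpret when it is uniformly distributed at every value of the parameter; see [3] and [18]. We call such a *P*-value *exact*, and we allow it to be randomized. Likewise, an exact test has the same rejection probability throughout the hypothesis, and an exact confidence set has constant coverage. The classical constructions either condition on a sufficient statistic or use an invariant one.

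Evans and Jang [6] take the view that a continuous model only approximates a discrete one, since responses are recorded with finite accuracy. For a single distribution, they prove that the *P*-value of the recorded data converges to its continuous version as the grid is refined. For composite models, they show that their invariant *P*-value is free of the parameter under either classical construction. This second step, however, is carried out in the continuous model. If the discrete model is the true one, we need to know whether it has exact *P*-values of its own.

To see what is involved, round a sample of $n$ from the $N(\mu,\sigma^2)$ distribution to the nearest integer, and let $p_j(\mu,\sigma)$ be the probability of recording $j$. An exact test of normality at level $\alpha$ is a function $\phi:Z^n\to[0,1]$, which we may take to be symmetric, such that

$$(1)\qquad \sum_{j_1,\ldots,j_n}\phi(j_1,\ldots,j_n)\,p_{j_1}(\mu,\sigma)\cdots p_{j_n}(\mu,\sigma)=\alpha\qquad\text{for all }\mu,\sigma .$$

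The usual solutions are lost, because the recorded data no longer have a sufficient mean and variance or an ancillary residual vector. One might still expect others. There are infinitely many unknowns in (1) and only two parameters, and the analogous equations for the exponential, logistic and Laplace models all have nonconstant solutions.

We show that the only solution of (1) is $\phi\equiv\alpha$. The same holds for every grid, for the standard regression models with a dispersion parameter, and for the multivariate normal model. As far as exact inference is concerned, rounding turns each of these into a nonparametric model.

Completeness of the order statistic is classical for nonparametric families [4, 7], where it forces exact tests to be permutation tests [12]. Mattner [14] proved that it is also generic among smooth parametric models, but a genericity theorem does not decide the matter for a specified model. Analytic methods for the existence of exact tests are developed in [13]. For finite sample spaces, McCormack [15] reduces the existence of unbiased tests to that of a separating polynomial, and gives a transcendental curve for which none exists. For a normal sample and finitely many cells, the absence of a polynomial relation can be deduced from the theorems of Ostrowski [17] and Kolchin [10]. We have not seen this consequence drawn in the literature on grouped data, for which see [8]. Those theorems do not apply to an infinite series such as (1).

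Our proof expands a statistic in orthants that point away from the mode, and then lets the dispersion tend to zero. The probability of each orthant has a divergent asymptotic series, whose coefficients have poles as the mode moves. Each orthant has a pole that no other has, and this prevents cancellation. The completeness theorem is proved in Section 2. Section 3 contains its consequences for model checking, a sharper form for normal errors, and results for general exponential and location-scale families. Section 4 has some concluding remarks.

**2. Completeness of the counts.** An *instrument* for a variable with values in an open interval $I$ is a set of *cutpoints* in $I$ with no accumulation point in $I$. It reports the cell, between consecutive cutpoints, in which the variable falls. There may be finitely or infinitely many cutpoints, with any spacing. For a vector, each coordinate has its own instrument.

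Let $x_1,\ldots,x_n$ be independent responses with fixed covariate vectors $z_1,\ldots,z_n$, all measured with the same instruments. A *sample* is the case with no covariates. Responses with equal covariates are *replicates*, and $\Gamma$ denotes the group of permutations that only exchange replicates. A *recorded statistic* is a function of $(x_1,\ldots,x_n)$ that is constant on products of cells. We ignore the null set where a coordinate equals a cutpoint. A recorded statistic is *symmetric* if it is $\Gamma$-invariant, that is, if it depends only on the *counts* in the cells at each covariate value. The counts are sufficient for the recorded data.

We consider two classes of models.

(I) The response $x_i\in I$ has density proportional to

$$(2)\qquad h(x)\exp\{-\lambda D(x,\mu_i)\},\qquad \mu_i=G(\beta_0+z_i'\beta).$$

The functions $h>0$, $D$ and $G$ are real analytic, $G$ maps $R$ onto $I$ with $G'\neq0$, and (2) is integrable for large $\lambda$. For each $\mu\in I$, we require that $D(\mu,\mu)=0$, that $\partial_x^2D(\mu,\mu)>0$, that $\partial_xD(x,\mu)$ have the sign of $x-\mu$, and that $D(x,\mu)\to\infty$ at both ends of $I$. We put $\theta=(\beta_0,\beta)$ and $q=1$.

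(II) The response $x_i\in R^q$ is $N_q(\mu_i,\Sigma/\lambda)$ with $\mu_i=\beta_0+Bz_i$, where $\Sigma$ is any positive definite matrix. We put $\theta=(\beta_0,B,\Sigma)$.

EXAMPLE 1 (Dispersion models). Densities of the form (2) are studied in [9]. The conditions in (I) hold in the following cases, with the identity, log or logit link as appropriate.

| Model | $h(x)$ | $D(x,\mu)$ |
|---|---|---|
| normal | $1$ | $(x-\mu)^2/2$ |
| lognormal | $1/x$ | $(\log x-\log\mu)^2/2$ |
| gamma | $1/x$ | $x/\mu-1-\log(x/\mu)$ |
| inverse Gaussian | $x^{-3/2}$ | $(x-\mu)^2/(2\mu^2x)$ |
| beta | $1/\{x(1-x)\}$ | $\mu\log(\mu/x)+(1-\mu)\log\{(1-\mu)/(1-x)\}$ |

Our main result is the following.

THEOREM 1. *Fix any instruments and covariates in model* (I) *or* (II). *There is a set $\Theta_0$ of Lebesgue measure zero with the following property. If $\theta\notin\Theta_0$ and $\phi$ is a symmetric recorded statistic with $E_{\theta,\lambda}\phi=0$ for all $\lambda$ in some open interval, then $\phi\equiv0$. For a sample from model* (I), *$\Theta_0$ is countable and does not depend on $n$.*

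So the counts are complete whenever $(\theta,\lambda)$ ranges over an open set. The cells need not be wide relative to the spread. For instance, the conclusion holds for a normal sample whose standard deviation is known to lie between 1000 and 1001 cell widths.

The proof requires three lemmas. Write $\mu_z$ for the value of $\mu_i$ when $z_i=z$. Put $D_z(x)=D(x,\mu_z)$ in (I) and $D_z(x)=(x-\mu_z)'\Sigma^{-1}(x-\mu_z)/2$ in (II). The joint density is proportional to $He^{-\lambda\mathbf D}$, where $H>0$ is free of $\lambda$ and $\mathbf D=\sum_iD_{z_i}(x_i)$.

A *corner* is a triple $u=(z,A,c)$, where $z$ is one of the covariate values, $A\subset\{1,\ldots,q\}$, and $c$ specifies a cutpoint $c_l$ for each coordinate $l\in A$. If $A$ is nonempty, define

$$y_u=c-\mu_z,\qquad d_u=D(c,\mu_z)\qquad\text{in (I)},$$

$$K_u=(\Sigma_{AA})^{-1},\qquad y_u=K_u(c-\mu_{z,A}),\qquad d_u=y_u'(c-\mu_{z,A})/2\qquad\text{in (II)}.$$

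Let $O_u$ be the orthant on which $x_l-c_l$ has the sign of $y_{u,l}$ for every $l\in A$, with zero counted as positive. If $A$ is empty, we call $u$ *trivial*, let $O_u$ be the whole space, and put $d_u=0$. Then

$$(3)\qquad D_z(x)\ge d_u\qquad\text{for }x\in O_u.$$

In (I) this follows from monotonicity. In (II) it holds because

$$D_z(x)\ge(x_A-\mu_{z,A})'K_u(x_A-\mu_{z,A})/2\ge d_u+y_u'(x_A-c).$$

Let $\mathbf u=(u_1,\ldots,u_n)$ range over the sequences of corners in which $u_i$ has covariate $z_i$, and put $d(\mathbf u)=\sum_id_{u_i}$. For each $M$, only finitely many $\mathbf u$ have $d(\mathbf u)\le M$, since this bound confines the cutpoints involved to a compact set.

The expansion in the first lemma is an elementary relative of the decompositions of a polytope into polarized cones in [1] and [11].

LEMMA 2. *Fix any $\theta$.*

(i) *Every recorded statistic has a unique expansion*

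$$(4)\qquad \phi(x_1,\ldots,x_n)=\sum_{\mathbf u}b(\mathbf u)\prod_{i=1}^n1_{O_{u_i}}(x_i).$$

(ii) *If $E_{\theta,\lambda}\phi=0$ for $\lambda$ in an open interval, then for each $M\ge0$ there is a $\delta>0$ such that, as $\lambda\to\infty$,*

$$(5)\qquad \sum_{d(\mathbf u)\le M}b(\mathbf u)\prod_{i=1}^nP_{\theta,\lambda}(x_i\in O_{u_i})=O(e^{-\lambda(M+\delta)}).$$

PROOF. (i) Since $\mathbf D$ is bounded on compact sets, (3) shows that any sum of the form (4) is locally finite. Regard the data as a point of $R^{nq}$. There is exactly one product in (4) for each set $J$ of coordinates and each choice $c$ of cutpoints for these coordinates. Denote it by $1_{J,c}$.

Let $\Delta_{J,c}$ be the operator that takes, in succession, the jump across each of the cutpoints in $c$, and call $|J|$ its order. If $|J'|\le|J|$, then $\Delta_{J,c}1_{J',c'}$ equals $\pm1$ when $(J',c')=(J,c)$ and is zero otherwise. If a sum (4) vanishes, applying this operator for a nonzero term with $|J|$ maximal gives a contradiction. This proves uniqueness.

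For existence, suppose that all jumps of $\phi$ of order greater than $j$ vanish, as is the case for $j=nq$. Each jump of order $j$ is then constant, since it has no jumps in the remaining coordinates. Subtracting suitable multiples of the $1_{J,c}$ with $|J|=j$ leaves a recorded statistic whose jumps of order at least $j$ vanish. Continuing down to $j=0$ gives (4).

(ii) Choose $\lambda_1$ in the interval. The integral $\int\phi He^{-\lambda\mathbf D}$ converges absolutely at $\lambda_1$, and so it is analytic for $\lambda>\lambda_1$. It therefore vanishes for all $\lambda>\lambda_1$.

Let $\phi_M$ be the finite sum of the terms in (4) with $d(\mathbf u)\le M$. Choose $\delta>0$ so that no $d(\mathbf u)$ lies in $(M,M+2\delta)$. By (3), $\phi-\phi_M$ vanishes where $\mathbf D<M+2\delta$. Hence

$$\int|\phi-\phi_M|He^{-\lambda\mathbf D}\le e^{-(\lambda-\lambda_1)(M+2\delta)}\int|\phi-\phi_M|He^{-\lambda_1\mathbf D}.$$

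Since $\mathbf D$ is continuous with minimum $0$, the normalizing constant $\int He^{-\lambda\mathbf D}$ is at least a positive multiple of $e^{-\lambda\delta}$. This gives (5). □

We next examine the probabilities in (5). Put $\epsilon=\lambda^{-1/2}$, and let $\theta(s)$ be obtained from $\theta$ by adding $s$ to every coordinate of $\beta_0$. We use the convention $(-1)!!=1$.

LEMMA 3. *Let $u=(z,A,c)$ be a nontrivial corner. If no coordinate of $y_u$ vanishes, a response with covariate $z$ satisfies the asymptotic expansion*

$$(6)\qquad e^{\lambda d_u}P_{\theta,\lambda}(O_u)\sim\pm S_u,\qquad S_u=\epsilon^{|A|}\sum_{m\ge0}a_{u,m}\epsilon^{2m}\qquad(\epsilon\to0).$$

*For almost every $\theta$, the coefficients have the following properties along the line $\theta(s)$. Each $a_{u,m}$ is meromorphic in $s\in R$. For each $u$ there is a point $s_u$ at which all the $a_{v,m}$ with $v\ne u$ are analytic, while*

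$$(7)\qquad \lim_{s\to s_u}(s-s_u)^{2m+1}a_{u,m}(s)=\kappa_u(-\rho_u)^m(2m-1)!!\qquad(m\ge0)$$

*for some $\kappa_u\ne0$ and $\rho_u>0$. For a sample from model* (I), *these properties hold for every $\theta$.*

PROOF. Consider (I). We can write $2D(x,\mu)=(x-\mu)^2r(x,\mu)$ with $r$ analytic and positive. Then $t=(x-\mu)r^{1/2}$ is analytic, has $\partial_xt>0$, and maps $I$ onto $R$ for each $\mu$. So $h(x)\,dx=g(t,\mu)\,dt$ with $g$ analytic and positive on $R\times I$.

Let $t_c=t(c,\mu)\ne0$. Watson's lemma [16], applied in the variable $t^2/2$, gives

$$e^{\lambda d_u}\int_{O_u}he^{-\lambda D}\sim\operatorname{sgn}(t_c)\sum_{m\ge0}\epsilon^{2m+2}\big[(t^{-1}\partial_t)^m(g/t)\big]_{t=t_c}.$$

The expression in brackets equals $t^{-2m-1}\{(-1)^m(2m-1)!!\,g+tg_m\}$ with $g_m$ analytic. By Laplace's method, the normalizing constant has an expansion $\epsilon\sum_m n_m(\mu)\epsilon^{2m}$, where the $n_m$ are analytic and $n_0>0$. Dividing the two series gives (6).

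Along the line, the only possible pole of $a_{u,m}$ is where $\mu_z=c$, namely at

$$s_u=G^{-1}(c)-\beta_0-z'\beta .$$

Since $t(\mu,\mu)=0$, we have $\partial_\mu t=-\partial_xt\neq0$ on the diagonal. As also $G'\ne0$, $t_c$ has a simple zero at $s_u$, and (7) follows. The points $s_u$ are distinct provided that $\beta$ avoids countably many hyperplanes. For a sample they are always distinct.

Now consider (II). Write $K=K_u$, $y=y_u$ and $k_u=(2\pi)^{-|A|/2}(\det K)^{1/2}$. The substitution $x_A=c+\epsilon^2v$ gives

$$e^{\lambda d_u}P_{\theta,\lambda}(O_u)=k_u\,\epsilon^{|A|}\int e^{-y'v}e^{-\epsilon^2v'Kv/2}\,dv,$$

where the integral is over the orthant on which every $y_lv_l$ is positive. Expanding the second exponential by Taylor's theorem yields (6) with

$$a_{u,m}=\frac{k_u}{m!}\Big(-\tfrac12\,\partial_y'K\partial_y\Big)^m\prod_{l\in A}y_l^{-1}.$$

Let $\mathbf 1$ denote a vector of ones. For almost every $\Sigma$, all entries of every $K_u$ and $K_u\mathbf 1$ are nonzero. Then $y_{u,l}$ has a simple zero along the line, at

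$$s_{u,l}=\frac{[K_u(c-\mu_{z,A})]_l}{[K_u\mathbf 1]_l},$$

and these zeros are the only possible poles of $a_{u,m}$.

We claim that the $s_{u,l}$ are distinct rational functions of $\theta$. The gradient of $s_{u,l}$ in $\beta_0$ is a nonzero multiple of row $l$ of $K_u$. Its support determines $A$, and it then determines $l$ because $K_u$ is nonsingular. If $u$ and $u'=(z',A,c')$ have the same $A$, then $s_{u,l}-s_{u',l}$ has numerator $[K_u\{c-c'-(B(z-z'))_A\}]_l$. This vanishes identically in $(B,\Sigma)$ only if $c=c'$ and $z=z'$, which proves the claim.

So, for almost every $\theta$, the countably many numbers $s_{u,l}$ are distinct. Choose any $l\in A$ and put $s_u=s_{u,l}$. A pole of order $2m+1$ at $s_u$ arises only when all $2m$ derivatives fall on $y_l^{-1}$. That term is

$$k_u(-K_{ll})^m(2m-1)!!\;y_l^{-2m-1}\prod_{j\neq l}y_j^{-1},$$

which gives (7). □

The limits in (7) are the coefficients of the divergent series for Mills' ratio. We combine this with the classical fact, a form of Puiseux's theorem, that a formal power series which is algebraic over $R(w)$ has a positive radius of convergence.

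LEMMA 4. *For $\theta$ outside a null set $\Theta_0$, no coordinate of any $y_u$ vanishes, and the formal series $S_u\in R[[\epsilon]]$ are algebraically independent over $R$. For a sample from model* (I), *$\Theta_0$ is countable.*

PROOF. Fix a line $\theta(s)$ with the properties in Lemma 3, and let $\mathcal M$ be the field of real meromorphic functions of $s\in R$. We first show that the $S_u\in\mathcal M[[\epsilon]]$ are algebraically independent over $\mathcal M$.

If they are not, take a nonzero polynomial relation involving as few of them as possible, and let $S_u$ be one that occurs. Write the relation as

$$(8)\qquad \sum_{j=0}^{r}Q_jS_u^j=0,$$

where each $Q_j$ is a polynomial in the other series. By minimality, the $Q_j$ are not all zero in $\mathcal M[[\epsilon]]$. Move the origin so that $s_u=0$, and multiply (8) by a power of $s$ to make the coefficients of these polynomials analytic at $0$. The other series have no poles at $0$, so Taylor expansion identifies each $Q_j$ with an element of $R[[s,\epsilon]]$.

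Now substitute $\epsilon=sw$, which is an injective ring homomorphism. Since $s^i\epsilon^k$ becomes $s^{i+k}w^k$, each $Q_j$ becomes a power series in $s$ whose coefficients are *polynomials* in $w$. By (7), $S_u$ becomes $s^{|A|-1}w^{|A|}\widetilde S(s,w)$, where $\widetilde S\in R[[s,w]]$ and

$$\widetilde S(0,w)=\kappa_u\sum_{m\ge0}(-\rho_u)^m(2m-1)!!\,w^{2m}.$$

Thus (8) becomes $\sum_j\widetilde Q_j\widetilde S^j=0$, with the $\widetilde Q_j\in R[w][[s]]$ not all zero. Divide by the largest power of $s$ that divides all the $\widetilde Q_j$, and set $s=0$. The result is a nonzero polynomial equation for $\widetilde S(0,w)$ over $R[w]$. This is impossible, because $\widetilde S(0,w)$ has radius of convergence zero.

It remains to specialize $s$. Any finite set of distinct monomials in the $S_u$ is linearly independent over $\mathcal M$. So the matrix of their coefficients, as series in $\epsilon$, has a maximal minor that is a nonzero meromorphic function. The monomials remain linearly independent over $R$ at every $s$ outside the zeros of this minor and of the $y_{u,l}$. There are countably many finite sets of monomials, so the conclusion of the lemma fails at only countably many points of the line. The set $\Theta_0$ where it fails is a Borel set, and it is null by Fubini's theorem. For a sample from (I), the line is the whole range of $\theta$. □

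PROOF OF THEOREM 1. Take $\Theta_0$ as in Lemma 4, and note that for a sample it does not involve $n$. Suppose that $\theta\notin\Theta_0$, and that $\phi$ satisfies the hypotheses but is not zero. Let $M$ be the least value of $d(\mathbf u)$ for which $b(\mathbf u)\neq0$ in (4). Form the polynomial

$$Q(Y)=\sum_{d(\mathbf u)=M}b(\mathbf u)\prod_{i=1}^nY_{u_i},$$

with one variable for each nontrivial corner and with $Y_u=1$ for trivial corners.

Two sequences $\mathbf u$ give the same monomial only if they differ by an element of $\Gamma$. They then have the same coefficient, since $\phi$ is symmetric and the expansion (4) is unique. So there is no cancellation, and $Q\neq0$.

Multiply (5) by $e^{\lambda M}$. The right-hand side is smaller than every power of $\epsilon$. By (6), the left-hand side has the asymptotic series obtained by substituting $\pm S_u$ for $Y_u$ in $Q$. This series must vanish, which contradicts Lemma 4. □

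EXAMPLE 2 (The role of the hypotheses). Take cells of equal width. A rounded exponential response is geometric, so the sum of the recorded values is sufficient and conditioning on it gives exact checks. This is the gamma model with $\lambda=1$, so Theorem 1 can fail when the dispersion is known.

For the Laplace model, $D(x,\mu)=|x-\mu|$ is not smooth. Here $p_j^2=p_{j-1}p_{j+1}$ unless $\mu$ lies in one of these three cells. Hence

$$(p_0^2-p_{-1}p_1)(p_3^2-p_2p_4)=0$$

throughout the model, and the counts are not complete when $n\ge4$.

**3. Model checking.** A *randomized* recorded statistic $T$ is one whose conditional distribution given the responses depends only on their cells. This includes methods that add noise to the recorded values or that simulate a reference distribution.

COROLLARY 5. *Consider model* (I) *or* (II).

(i) *Suppose that, for some $\theta\notin\Theta_0$, a randomized recorded statistic $T$ has the same distribution for all $\lambda$ in an open interval. Then $T$ has that distribution whenever the law of the recorded data is $\Gamma$-invariant. If there are no replicates, $T$ is independent of the data.*

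(ii) *Let $C$ be a randomized confidence set for $\psi(\theta)$, based on the recorded data, with coverage exactly $1-\alpha$ at every $(\theta,\lambda)$. Then*

$$P_{\theta,\lambda}(\psi(\theta')\in C)=1-\alpha\qquad\text{for all }(\theta,\lambda)\text{ and all }\theta'\notin\Theta_0.$$

*If $\psi$ is an intercept or a regression coefficient, $C$ is unbounded with probability at least $1-\alpha$.*

PROOF. For a measurable set $E$, average $P(T\in E\mid x_1,\ldots,x_n)$ over $\Gamma$ and subtract the constant $P(T\in E)$. By Theorem 1 the result is zero, which proves (i). For (ii), apply (i) to the indicator that $\psi(\theta')\in C$. For the last statement, choose $\theta_j'\notin\Theta_0$ with $\psi(\theta_j')\to\infty$. By Fatou's lemma, $C$ contains infinitely many of the $\psi(\theta'_j)$ with probability at least $1-\alpha$. □

EXAMPLE 3 (Checking normality). In [6], a normal sample is checked by means of the skewness and kurtosis of its residuals. By Corollary 5, any exact *P*-value computed from the recorded sample is uniform under *every* i.i.d. distribution. So a check that has power against some alternative cannot be a limit in distribution of exact checks as the grid is refined. The same is true for multivariate normality, and for the other families in Example 1.

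Now let a test be unbiased at level $\alpha$ against all nonnormal i.i.d. alternatives. Its power is continuous in total variation, and every normal law is a limit of nonnormal ones. The test is therefore exact, and so it has power $\alpha$ everywhere. Thus every valid test of normality based on rounded data is either biased or powerless.

EXAMPLE 4 (Linear models). The hypothesis that some regression coefficients vanish is again a model of the form (I) or (II). Its exact tests are therefore precisely the permutation tests within the replicates of the reduced design. In a one-way layout, assuming normality produces no exact tests beyond the distribution-free ones.

Suppose instead that the reduced design retains a covariate whose values are distinct. Then the only exact or unbiased test of a treatment effect, with the design held fixed, ignores the data. This remains so if the errors are given a correlation structure that includes independence as a special case. By part (ii), an exact confidence set for a mean, a slope or a correlation coefficient covers almost every false value as often as it covers the true one.

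The set $\Theta_0$ cannot be discarded, since the sign test is exact when the hypothesized normal mean is a cutpoint. For normal errors, symmetry accounts for all of the exceptions. The last part of the following proof is the standard argument behind the Ostrowski–Kolchin theorem, which we include for completeness.

THEOREM 6. *Let $x_i=\mu_i+e_i$, where $\mu_1,\ldots,\mu_n$ are any fixed numbers, and fix any instrument.*

(i) *Suppose that a randomized recorded statistic has the same distribution for all $\sigma$ in an open interval when the $e_i$ are i.i.d. $N(0,\sigma^2)$. Then it has that distribution whenever the $e_i$ are i.i.d. with a continuous law symmetric about $0$.*

(ii) *For a $N(\mu,\sigma^2)$ sample with $\sigma$ unknown and $0<\alpha<1$, an exact level $\alpha$ test of $\mu=\mu_0$ with nonconstant power exists if and only if $2\mu_0=c+c'$ for some cutpoints $c$ and $c'$, possibly equal.*

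PROOF. For (i), it suffices to consider a bounded recorded statistic $\phi$ with mean zero under the given normal laws, and to show that it has mean zero under any continuous symmetric error distribution $F$.

Apply Lemma 2 with $z_i=\mu_i$ and $\lambda=\sigma^{-2}$. For a nontrivial corner, put $t_u=|c-\mu_z|$. Then $d_u=t_u^2/2$, and $O_u$ has probability $1-F(t_u)$. Introduce a variable $Y_t$ of weight $t^2/2$ for each $t>0$. Let $Q_M$ be the polynomial obtained from the left-hand side of (5) on replacing the probability of each nontrivial $O_u$ by $Y_{t_u}$, with $Y_0=1/2$. We claim that $Q_M=0$ for every $M$.

Otherwise, take the least $M$ with $Q_M\ne0$. All monomials of $Q_M$ then have weight $M$. Put $\tau=1/\sigma$. We have $1-\Phi(t\tau)\sim(2\pi)^{-1/2}e^{-\lambda t^2/2}W_t$, where

$$W_t=\sum_{m\ge0}(-1)^m(2m-1)!!\,(t\tau)^{-2m-1},\qquad \frac{dW_t}{d\tau}=t^2\tau W_t-t .$$

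So (5) gives a nonzero polynomial relation among $W_{t_1},\ldots,W_{t_k}$ for some distinct $t_j>0$.

Among all such relations with coefficients in $R(\tau)$, choose $\sum_\gamma q_\gamma W^\gamma=0$ whose leading multi-index $\nu$ is least in the graded lexicographic order. Normalize it so that $q_\nu=1$, and note that $\nu\neq0$. Put $\omega(\gamma)=\sum_j\gamma_jt_j^2$, and let $\iota_j$ be the $j$th unit vector. Differentiate the relation and subtract $\tau\omega(\nu)$ times the original. The new relation involves only multi-indices smaller than $\nu$, so all of its coefficients vanish:

$$(9)\qquad q_\gamma'+\tau\{\omega(\gamma)-\omega(\nu)\}q_\gamma=\sum_jt_j(\gamma_j+1)q_{\gamma+\iota_j}.$$

If $|\gamma|=|\nu|$, the right-hand side is zero. As $q_\gamma$ is rational, it must vanish unless $\omega(\gamma)=\omega(\nu)$. Now take $\gamma=\nu-\iota_j$, where $\nu_j>0$. Because the $t_j$ are distinct, (9) reduces to

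$$q_\gamma'-t_j^2\tau q_\gamma=t_j\nu_j .$$

This has no rational solution. A pole of $q_\gamma$ would give a pole on the left, while a polynomial would give either zero or a polynomial of positive degree. The claim follows.

If $F$ has bounded support, then $\mathbf D\le M$ almost surely for some $M$. By (3), $E\phi$ is then the value of $Q_M$ at $Y_t=1-F(t)$, which is zero. A general $F$ is a limit in total variation of its symmetric truncations, and $\phi$ is bounded. This proves (i).

For (ii), suppose that there are no such $c$ and $c'$. The $t_u$ are then distinct and positive. Apply the claim to the symmetrized test minus $\alpha$. As in the proof of Theorem 1, there is no cancellation in $Q_M$, so every $b(\mathbf u)$ is zero and the power is constant. Conversely, let $2\mu_0=c+c'$ with $c'\le c$. For small $\delta>0$, the test $\alpha+\delta(1\{x_1>c\}-1\{x_1<c'\})$ is exact, and its power is strictly increasing in $\mu$. □

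So, for data rounded to integers, a normal mean can be tested exactly at the integers and half-integers and nowhere else.

We turn finally to general exponential and location-scale families, which are the basic settings for the two constructions in [6]. Here we consider samples and finitely many cutpoints $c_1,\ldots,c_k$. Let $F(\cdot\,;\theta)$ be the distribution function, where $\theta$ now denotes the whole parameter. Expectation puts the symmetric recorded statistics in one-to-one correspondence with the polynomials of degree at most $n$ in the cumulative probabilities at the cutpoints. So the counts are complete for every $n$ if and only if $F(c_1;\cdot),\ldots,F(c_k;\cdot)$ are algebraically independent.

THEOREM 7. *For every $k$ and almost every $(c_1,\ldots,c_k)$, the counts are complete at all sample sizes in each of the following cases.*

(i) *The density is proportional to $h(x)\exp\{\theta'V(x)\}$, where $\theta$ ranges over an open set, $h>0$ and $V$ are analytic on $I$, and $V$ is not constant.*

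(ii) *The distribution function is $F((x-\mu)/\sigma)$, where $F$ is analytic on $R$ and is not an algebraic function.*

*If $F$ is analytic and algebraic, then every instrument with at least three cutpoints admits, for large $n$, an exact test of the location-scale model whose power exceeds its level at some alternative.*

PROOF. Fix $r$. The monomials of degree at most $r$ in the $F(c_j;\cdot)$ are linearly independent if and only if some determinant of their values is nonzero. Each such determinant is analytic in $c=(c_1,\ldots,c_k)\in I^k$. So, if the conclusion fails, there is an $r$ such that a relation of degree at most $r$ holds at *every* $c\in I^k$. Suppose that this is so.

In case (i), restrict $\theta$ to a suitable line segment, so that $\theta$ and $V$ may be taken to be scalar. After a change of sign, we may assume that $V$ is strictly increasing on some compact interval $[c_0,c^*]\subset I$. By our supposition, the field generated by all the $F(c;\cdot)$ has transcendence degree less than $k$. Adjoining the normalizing constant gives a field of finite transcendence degree that contains the functions

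$$L_c(\theta)=\int_{c_0}^{c}h(x)e^{\theta V(x)}\,dx,\qquad c_0<c\le c^*.$$

These functions are entire, and $\theta^{-1}\log L_c(\theta)\to V(c)$ as $\theta\to\infty$. Choose infinitely many $c$ for which the $V(c)$ are linearly independent over the rationals. Distinct monomials in the corresponding $L_c$ grow at distinct exponential rates. So these $L_c$ are algebraically independent, a contradiction.

In case (ii), take $\mu=0$ and $\xi=1/\sigma$. For every $c$, the functions $\prod_jF(\xi c_j)^{\gamma_j}$ with $|\gamma|\le r$ are linearly dependent in $\xi$. Their Taylor coefficients at $\xi=0$ form a matrix whose entries are polynomials in $c$ and whose maximal minors vanish identically. This matrix therefore has a nonzero null vector of polynomials $q_\gamma(c)$. By analyticity, the resulting identity holds at $\xi=1$, so that

$$\sum_{|\gamma|\le r}q_\gamma(c)\prod_{j=1}^kF(c_j)^{\gamma_j}=0\qquad\text{for all }c\in R^k.$$

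If $F$ is not algebraic, the functions $x^iF(x)^j$ are linearly independent, and so are their $k$-fold tensor products. Then every $q_\gamma$ is zero, a contradiction.

Finally, suppose that $F$ is algebraic. The three functions $F((c_j-\mu)/\sigma)$, $j=1,2,3$, are algebraic over $R(\mu,\sigma)$, which has transcendence degree two. They therefore satisfy a nonzero polynomial $Q$. For $n\ge\deg Q$, let $\widehat Q$ be its symmetric unbiased estimator, which is bounded. For small $\delta>0$ and a suitable sign, $\alpha\pm\delta\widehat Q$ is the required test. □

EXAMPLE 5 (Location-scale models). The Cauchy, logistic and extreme value distribution functions are not algebraic, so for almost every instrument these models have no exact check with any power. Student's distribution with two degrees of freedom has

$$F(x)=\frac12+\frac{x}{2(2+x^2)^{1/2}},$$

so it can be checked exactly with any three cutpoints.

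The null set in Theorem 7 may contain the equally spaced instruments. For the logistic model, the odds $o_j$ at equally spaced cutpoints satisfy $o_j^2=o_{j-1}o_{j+1}$, and this yields exact checks. For this reason a generic argument does not suffice for the grids used in practice, and Theorem 1 was proved for every instrument.

**4. Conclusions.** If a continuous model is regarded as an approximation to a discrete one, it is natural to regard its exact procedures as approximations to exact procedures for the recorded data. For the models in most common use, Theorem 1 shows that this is wrong. Apart from permutation arguments and the special parameter values in $\Theta_0$, nothing of their exact theory remains at any positive cell width. In estimation, the Lehmann–Scheffé theorem now makes every function of the counts with finite variance the minimum variance unbiased estimator of its expectation. Rounded normal data thus give a familiar instance of the phenomenon shown to be generic in [14].

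These results concern exactness, and they do not say that the error caused by fine rounding is large. They show that a useful check of such a model must be conservative, as in [5], or approximate, as in [2] and [18]. One question that we have not settled is which transcendental location-scale families behave like the logistic and retain exact checks on equally spaced grids.
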